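\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\zerobf}{\mathbf{0}}
\newcommand{\Rmb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\check{P}}
\newcommand{\Pih}{P_{i,k|k}}

\title{\LARGE \bf On the Boundedness and Confidence of Distributed State Estimation with Trace-Optimal Fusion Weights}
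\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed hybrid information fusion algorithm of Wang and Ren selects its fusion weights by minimizing a trace, subject to a positive floor $\eps$ on every weight. Their boundedness theorem assumes this floor, a nonsingular state matrix and joint observability. We show that the floor can be removed, and we determine the worst-case cost of lowering it.
For time-invariant, possibly singular dynamics, consider a set of agents each of which is reached in $d$ steps, through the set itself, by a jointly detectable family of sensors. For every $\eps\geq0$, their covariances are eventually at most $\exp(C\Lambda)$, where $\Lambda=\sum_{h=0}^{d}\min\{2^h,1+\log(1/\eps)\}$. The constant $C$ depends only on the dynamics, that sensor family, and the share of the weight left free by the floors.
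For $d\geq3$ and $\eps\leq1/3$, the exponent has the optimal order. On explicit strongly connected networks, every steady state has a covariance of size $\exp(\Omega(\Lambda))$, and with one weak sensor added the true error is as large. Without a floor this is doubly exponential in $d$, whereas uniform weights give a single exponential.
Finally, for time-varying models with bounded coefficients and arbitrary switching graphs, a detectability condition is shown to keep all agents bounded uniformly in the floor. It is also necessary when the process noise is uniformly positive definite.
\end{abstract}

\section{Introduction}

Covariance intersection (CI, \cite{JU97}) lets an agent combine its neighbors' estimates without knowing how their errors are correlated. Every choice of convex weights gives a consistent result, so the weights are commonly chosen to minimize the trace of the fused covariance. This choice is optimal for one step, but its effect over time is less clear. An agent may nearly ignore the neighbor that carries the only information about some state component, and agents further downstream then lose that information too. The usual safeguard is a positive lower bound, or \emph{floor}, on the weights. The resulting covariance bounds diverge as the floor tends to zero, and so do not describe the unconstrained rule.

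\emph{Related work}.
Battistelli and Chisci \cite{BC14} prove boundedness of a CI-based filter with fixed weights by propagating information along the paths of the graph. Wang and Ren \cite{WR15} introduce the distributed hybrid information fusion (DHIF) algorithm, whose weights are trace-optimal above a positive floor. Their main result \cite[Theorem 2]{WR15} is that, for a nonsingular state matrix, an agent has bounded covariance if it is reachable from a jointly observable, strongly connected subgraph. Time-varying models and switching graphs are treated in \cite{WR18}.

For closely related recursions, Ref.~\cite{LWHW20} works with collective detectability, and Ref.~\cite{QDDS22} proves convergence for fixed weights. Ref.~\cite{HXF18} permits singular state matrices outside regularly recurring windows. It also adapts the weights, but only when they improve on fixed positive weights in the matrix order. Ref.~\cite{HCSY25} gives an agent-wise condition on switching graphs, under uniform observability, uniform invertibility and a positive floor. Trace-optimal weights without a floor are used in \cite{SMS23}, whose stability theorem concerns the noise-free error dynamics and does not supply a covariance bound. We are not aware of an earlier covariance bound for this rule under only collective observability, or of a matching lower bound.

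\emph{Contributions}.
Theorem~\ref{Thm:Upper} extends \cite[Theorem 2]{WR15} to a zero floor, singular time-invariant dynamics and detectability. It gives the bound $\exp(C\Lambda(d,\eps))$, where $d$ is the number of steps within which a set of agents receives a detectable family of measurements through its own members, and $\Lambda$ is defined in \eqref{Equ:Lambda}.
Theorem~\ref{Thm:Lower} shows that this exponent has the optimal order in $d$ and $\eps$ jointly, for $d\geq3$ and $\eps\leq1/3$. The lower bound holds at every steady state of explicit networks that satisfy the hypotheses of \cite{WR15}.
Theorem~\ref{Thm:TV} treats time-varying models with bounded coefficients. If the process noise is uniformly positive definite, then the trace-optimal weights, with any floor or none, keep all agents bounded whenever some sequence of CI weights does.

\section{Preliminaries}

\subsection{Notations}
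The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the positive semi-definite order. Logarithms are natural. For $X\succeq\zerobf$ and a subspace $\Kcal$, let
\[
\nu_{\Kcal}(X)\triangleq\max\{c^\top Xc:\ c\in\Kcal,\ \|c\|\leq1\}.
\]
Given subspaces $\Kcal_1,\dots,\Kcal_m$, there is a constant $\theta$, depending only on them, such that
\begin{equation}\label{Equ:Sum}
\nu_{\Kcal_1+\dots+\Kcal_m}(X)\leq\theta\max_q\nu_{\Kcal_q}(X),\quad\forall X\succeq\zerobf.
\end{equation}
To see this, split $c$ linearly into components in the $\Kcal_q$ and apply the triangle inequality to $\|X^{1/2}c\|$.

For $\eps\in[0,1]$, put $\ell\triangleq1+\log(1/\eps)$, with $1/0=\infty$. For integers $d\geq0$, define
\begin{equation}\label{Equ:Lambda}
\Lambda(d,\eps)\triangleq\sum_{h=0}^{d}\min\{2^h,\ell\}.
\end{equation}
Then $\Lambda(d,0)=2^{d+1}-1$ and $1\leq\Lambda(d,\eps)\leq(d+1)\ell$. Each term is at most twice the previous one, so
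\begin{equation}\label{Equ:Triple}
\Lambda(d+1,\eps)\leq3\Lambda(d,\eps).
\end{equation}

\subsection{Graph Theory}
Let $\Vcal$ be a set of $N$ agents. The set $J_{i,k}$ consists of agent $i$ and the agents from which it receives a message at time $k$. We write $J_i$ when the graph is fixed. A \emph{walk} from $(j,t)$ to $(i,k)$, where $t\leq k$, is a sequence $j=j_t,\dots,j_k=i$ with $j_{\tau-1}\in J_{j_\tau,\tau}$ for $t<\tau\leq k$. In particular, a walk may wait at an agent. The set of all $j$ with a walk from $(j,t)$ to $(i,k)$ is denoted by $\Ical_i(t,k)$.

\subsection{Covariance Intersection with a Floor}
The next lemma collects what is needed about a single fusion. Part (c) follows from the first-order condition familiar from A-optimal experimental design \cite{Kiefer74}. It remains informative when some weights vanish.

\begin{lemma}\label{Lemma:CI}
Let $P_1,\dots,P_m\succ\zerobf$, $\eps\in[0,1/m]$ and $\kappa=(1-(m-1)\eps)^{-1}$. Let $\Pc=(\sum_j\omega_jP_j^{-1})^{-1}$, where $\omega_j\geq\eps$ and $\sum_j\omega_j=1$. Then, for every $j$:

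(a) $\Pc\preceq\sum_l\omega_lP_l$ and $\eps\Pc\preceq P_j$.

\noindent If $\omega$ minimizes $\Tr\Pc$ among such weights, then also:

(b) $\Tr\Pc\leq\kappa\Tr P_j$;

(c) $\Pc^2\preceq\kappa(\Tr\Pc)P_j$, and for every subspace $\Kcal$,
\begin{equation}\label{Equ:Root}
\nu_\Kcal(\Pc)\leq\min\Big\{\frac{\nu_\Kcal(P_j)}{\eps},\sqrt{\kappa(\Tr\Pc)\,\nu_\Kcal(P_j)}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Part (a) follows from the convexity of the matrix inverse and from $\Pc^{-1}\succeq\eps P_j^{-1}$. Let $\omega'$ give weight $1/\kappa$ to $j$ and $\eps$ to every other index. It is feasible and yields a fused covariance of at most $\kappa P_j$. This proves (b).

Put $g_l=\Tr(\Pc P_l^{-1}\Pc)\geq0$, so that $\sum_l\omega_lg_l=\Tr\Pc$. The derivative of the trace at $\omega$ in the direction $\omega'-\omega$ is $-\sum_l(\omega'_l-\omega_l)g_l$, and it is nonnegative. Hence $g_j\leq\kappa\Tr\Pc$. Since $g_j$ is the trace of $P_j^{-1/2}\Pc^2P_j^{-1/2}\succeq\zerobf$, this matrix is at most $\kappa(\Tr\Pc)\Id$, which is the first claim in (c). Inequality \eqref{Equ:Root} follows from (a) and from $(c^\top\Pc c)^2\leq c^\top\Pc^2c$ for $\|c\|\leq1$.
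\end{proof}

\section{Problem Formulation}

The state $x_k\in\Rmb^n$ and the measurements obey
\[
x_{k+1}=F_kx_k+B_kw_k,\qquad z_{i,k}=H_{i,k}x_k+v_{i,k}.
\]
The noises are zero-mean Gaussian, with covariances $Q_k$ and $R_{i,k}\succ\zerobf$. They are independent across time and agents, of each other, and of the initial state and estimates. Define
\begin{gather*}
W_k\triangleq B_kQ_kB_k^\top,\qquad S_{j,k}\triangleq H_{j,k}^\top R_{j,k}^{-1}H_{j,k},\\
\bar S_{i,k}\triangleq\sum_{j\in J_{i,k}}S_{j,k}.
\end{gather*}
An agent without a measurement has $S_{j,k}=\zerobf$. The DHIF algorithm \cite{WR15} computes
\begin{align}
\Pc_{i,k}&=\Big(\sum_{j\in J_{i,k}}\omega_{ij}^{(k)}P_{j,k|k-1}^{-1}\Big)^{-1},\label{Equ:Fuse}\\
\Pih&=(\Pc_{i,k}^{-1}+\bar S_{i,k})^{-1},\label{Equ:Update}\\
P_{i,k+1|k}&=F_k\Pih F_k^\top+W_k,\label{Equ:Predict}
\end{align}
together with $\hat x_{i,k+1|k}=F_k\hat x_{i,k|k}$ and
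\begin{multline}\label{Equ:Estimate}
\hat x_{i,k|k}=\Pih\sum_{j\in J_{i,k}}\big(\omega_{ij}^{(k)}P_{j,k|k-1}^{-1}\hat x_{j,k|k-1}\\
+H_{j,k}^\top R_{j,k}^{-1}z_{j,k}\big).
\end{multline}
The following assumption is in force throughout.

\begin{assumption}\label{Asump:Defined}
$P_{i,1|0}\succ\zerobf$ and $F_kF_k^\top+W_k\succ\zerobf$ for all $i$ and $k$.
\end{assumption}

It only ensures that the inverses above exist. Its second part is automatic if $F_k$ is nonsingular or $W_k\succ\zerobf$.

\begin{definition}[Trace-optimal weights]
Given floors $\eps_{i,k}\in[0,1/|J_{i,k}|]$, the weights are \emph{trace-optimal} if they minimize $\Tr\Pc_{i,k}$ subject to $\omega_{ij}^{(k)}\geq\eps_{i,k}$ and $\sum_{j\in J_{i,k}}\omega_{ij}^{(k)}=1$. Ties are broken by any deterministic rule.
\end{definition}

With positive floors this is the rule of \cite{WR15}. We let $\eps\geq0$ be a lower bound on all floors, and $\kappa$ an upper bound on all the numbers $(1-(|J_{i,k}|-1)\eps_{i,k})^{-1}$. One may always take $\kappa=N$. If the floors add up to at most $1/2$ at each agent, one may take $\kappa=2$, regardless of the network.

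By \cite[Theorem 1]{WR15}, if each $P_{i,1|0}$ dominates the true initial error covariance, then $\Pih$ dominates the true error covariance of $\hat x_{i,k|k}$ for all $i$ and $k$. That proof applies to any deterministic convex weights and to time-varying coefficients. Under such an initialization, every upper bound below also bounds the true error.

The objective is to decide when $\Pih$ stays bounded, and how large it can be, for all $\eps\geq0$.

\section{Boundedness of the Estimate Error}

In this section $F_k=F$ and $W_k=W$. The graph and the sensors may vary with time.

\begin{definition}[Covered set]
Let $T_1,\dots,T_m\succeq\zerobf$. A set $\Acal\subseteq\Vcal$ is \emph{$d$-covered} by $T_1,\dots,T_m$ if the following holds for every $q$, every $i\in\Acal$ and every $k>d$. There is a walk from some $(j,k-d)$ to $(i,k)$ that stays in $\Acal$, where $\bar S_{j,t}\succeq T_q$ for all $t$.
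\end{definition}

Nothing is required of the agents outside $\Acal$. They may send messages into $\Acal$, and their covariances may diverge.

Associate with $T_q$ the subspaces
\begin{gather*}
\Ocal_q=\sum_{t=0}^{n-1}(F^\top)^t\ran T_q,\qquad\Kcal_{q,1}=\ran T_q,\\
\Kcal_{q,h+1}=\ran T_q+\{c:F^\top c\in\Kcal_{q,h}\}.
\end{gather*}
Let $\Ocal_0$ be the invariant subspace of $F^\top$ belonging to its eigenvalues of modulus less than one.

\begin{lemma}\label{Lemma:Subspaces}
For $q\geq1$, $F^\top\Ocal_q\subseteq\Ocal_q\subseteq\Kcal_{q,n}$. If $(F,\sum_qT_q)$ is detectable, then $\Ocal_0+\Ocal_1+\dots+\Ocal_m=\Rmb^n$.
\end{lemma}
\begin{proof}
The space $\Ocal_q^\perp$ is the unobservable subspace of $(F,T_q)$. It is $F$-invariant, so $\Ocal_q$ is $F^\top$-invariant. Next, $\Kcal_{q,1}^\perp=\ker T_q$ and $\Kcal_{q,h+1}^\perp=\ker T_q\cap F\Kcal_{q,h}^\perp$. Thus each $x\in\Kcal_{q,n}^\perp$ equals $F^{n-1}y$ for some $y$ with $T_qF^ty=0$, $0\leq t<n$. Then $y\in\Ocal_q^\perp$, and hence $x\in\Ocal_q^\perp$.

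Finally, $\bigcap_{q\geq1}\Ocal_q^\perp$ is the unobservable subspace of $(F,\sum_qT_q)$. By detectability it lies in the stable subspace of $F$. It therefore meets $\Ocal_0^\perp$, the invariant subspace of $F$ for the remaining eigenvalues, only in zero.
\end{proof}

\begin{theorem}\label{Thm:Upper}
Suppose that $(F,\sum_qT_q)$ is detectable, that $\Acal$ is $d$-covered by $T_1,\dots,T_m$, and that the weights are trace-optimal with floors at least $\eps\geq0$. Then, for any initial covariances, there exists $\bar k$ such that
\[
\Tr\Pih\leq\exp\big(C\Lambda(d,\eps)\big),\quad\forall i\in\Acal,\ k\geq\bar k.
\]
The constant $C$ depends only on $F$, $W$, $T_1,\dots,T_m$ and $\kappa$.
\end{theorem}
\begin{proof}
As in \cite{BC14,WR15}, information is followed along walks. Here the loss at each step depends on the covariances being estimated, so the bound is obtained from a contraction argument. Note that $\Pih\preceq\Pc_{i,k}$.

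\textbf{Step 1} (stable directions).
By Lemma~\ref{Lemma:CI}(a), for every $c$ and $k\geq2$,
\[
c^\top\Pih c\leq c^\top Wc+\max_j(F^\top c)^\top P_{j,k-1|k-1}(F^\top c).
\]
Iterating gives
\[
c^\top\Pih c\leq\|W\|\sum_{t=0}^{k-2}\|(F^\top)^tc\|^2+p_0\|(F^\top)^{k-1}c\|^2,
\]
where $p_0=\max_j\|P_{j,1|0}\|$. The powers of $F^\top$ decay geometrically on $\Ocal_0$. Hence there are $c_0$, depending only on $F$ and $W$, and a time $k_0$ such that
\begin{equation}\label{Equ:Stable}
\nu_{\Ocal_0}(\Pih)\leq c_0,\quad\forall i\in\Vcal,\ k\geq k_0.
\end{equation}

\textbf{Step 2} (transport along a walk).
Let $\bar d=d+n-1$ and $k\geq k_0+\bar d+1$. Suppose that $p\geq1$ satisfies
\begin{equation}\label{Equ:Window}
\Tr\Pc_{j,t}\leq p,\quad\forall j\in\Acal,\ k-\bar d\leq t\leq k.
\end{equation}
Put $\psi(u)=\min\{u/\eps,\sqrt{pu}\}$, so that $\psi(u)\geq1$ for $u\geq1$. Put also $c_1=1+\|F\|^2+\|W\|$.

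Take $j\in\Acal$, $k-\bar d<t\leq k$, $j'\in J_{j,t}$, $u\geq1$, and subspaces with $F^\top\Kcal'\subseteq\Kcal$. If $\nu_\Kcal(P_{j',t-1|t-1})\leq u$, then \eqref{Equ:Predict} gives $\nu_{\Kcal'}(P_{j',t|t-1})\leq c_1u$. By \eqref{Equ:Root} and \eqref{Equ:Window},
\begin{equation}\label{Equ:Hop}
\nu_{\Kcal'}(P_{j,t|t})\leq\kappa c_1\psi(u).
\end{equation}
Moreover, if $\bar S_{j,t}\succeq T_q$, then $T_q^{1/2}P_{j,t|t}T_q^{1/2}\preceq\Id$. With $T_q^\dagger$ the pseudo-inverse, this gives
\begin{equation}\label{Equ:Measure}
\nu_{\ran T_q}(P_{j,t|t})\leq\|T_q^\dagger\|.
\end{equation}

Define $u_0=e^a$ and $u_{h+1}=e^a\psi(u_h)$. Here $a\geq1$ is taken large enough to absorb the constants below, which depend only on $F$, $W$, the $T_q$ and $\kappa$.

Fix $i\in\Acal$ and $q\geq1$, and let $j$ be the first agent of the covering walk to $(i,k)$. We claim that, for $0\leq h<n$,
\[
\nu_{\Kcal_{q,h+1}}(P_{j,t|t})\leq u_h\quad\text{at }t=k-\bar d+h.
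\]
For $h=0$ this is \eqref{Equ:Measure}. For the induction step, apply \eqref{Equ:Hop} with $j'=j$, $\Kcal=\Kcal_{q,h}$ and $\Kcal'=\{c:F^\top c\in\Kcal_{q,h}\}$. Then combine the result with \eqref{Equ:Measure} by means of \eqref{Equ:Sum}.

By Lemma~\ref{Lemma:Subspaces}, the claim gives $\nu_{\Ocal_q}(P_{j,k-d|k-d})\leq u_{n-1}$. Applying \eqref{Equ:Hop} $d$ times along the walk, with $\Kcal=\Kcal'=\Ocal_q$, yields $\nu_{\Ocal_q}(\Pih)\leq u_{\bar d}$. Together with \eqref{Equ:Stable}, \eqref{Equ:Sum} and Lemma~\ref{Lemma:Subspaces}, this shows that
\begin{equation}\label{Equ:Posterior}
\Tr\Pih\leq c_2u_{\bar d},
\end{equation}
with a constant $c_2$ that does not depend on $a$. Lemma~\ref{Lemma:CI}(b), applied to agent $i$'s own prior, now gives
\begin{equation}\label{Equ:Next}
\Tr\Pc_{i,k+1}\leq\kappa(\|F\|^2c_2u_{\bar d}+\Tr W)\leq\tfrac12e^au_{\bar d}.
\end{equation}

\textbf{Step 3} (the scalar recursion).
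Put $g_h=\log(p/u_h)$. Then $g_0=\log p-a$ and
\[
g_{h+1}=\max\{g_h-\log(1/\eps),\ g_h/2\}-a.
\]
Define $G_0=a$ and
\[
G_{h+1}=\min\{G_h+a+\log(1/\eps),\ 2(G_h+a)\}.
\]
If $g_h\geq G_{t+1}$, then $g_{h+1}\geq G_t$. Therefore $\log p\geq a+G_{\bar d}$ implies $g_{\bar d}\geq a$. In that case \eqref{Equ:Next} gives $\Tr\Pc_{i,k+1}\leq p/2$.

By induction, $G_h+2a\leq3a2^h$. Hence
\[
G_{h+1}-G_h\leq\min\{a\ell,\ G_h+2a\}\leq3a\min\{2^h,\ell\}.
\]
Summing and using \eqref{Equ:Triple},
\[
a+G_{\bar d}\leq5a\Lambda(\bar d,\eps)\leq C\Lambda(d,\eps),\qquad C\triangleq5\cdot3^{n-1}a.
\]

\textbf{Step 4} (contraction).
Let $p^*=\exp(C\Lambda(d,\eps))$, and let $p_k$ be the least $p\geq p^*$ that satisfies \eqref{Equ:Window}. Steps 2 and 3 give $\Tr\Pc_{i,k+1}\leq p_k/2$ for all $i\in\Acal$ and $k\geq k_0+\bar d+1$. For these $k$, it follows that $p_{k+1}\leq p_k$ and $p_{k+\bar d+1}\leq\max\{p_k/2,p^*\}$. Thus $p_k=p^*$ after finitely many steps, which proves the theorem.
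\end{proof}

\begin{corollary}\label{Cor:Source}
Let the graph and the sensors be fixed. Suppose that $\Rcal$ spans a strongly connected subgraph, that $(F,\operatorname{col}\{H_j\}_{j\in\Rcal})$ is detectable, and that a directed path leads from $\Rcal$ to agent $i$. Then, with trace-optimal weights, $\Pih$ is eventually bounded by a constant that is independent of the initial covariances and of the floors. The floors may be zero and $F$ may be singular.
\end{corollary}
\begin{proof}
Let $\Acal$ consist of $\Rcal$ and the agents on the path. It is $(|\Acal|-1)$-covered by $\{S_j\}_{j\in\Rcal}$. Apply Theorem~\ref{Thm:Upper} with $\eps=0$ and $\kappa=N$.
\end{proof}

\begin{remark}
If $\eps>0$, Steps 1 and 2 can be run up to \eqref{Equ:Posterior} with $\psi(u)=u/\eps$. This uses only Lemma~\ref{Lemma:CI}(a) and not \eqref{Equ:Window}. It gives the eventual bound $\exp(C(d+1)\ell)$ for \emph{any} weights that are at least $\eps$, at any agent reached by the required walks, whichever agents those walks visit.
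\end{remark}

\section{Tightness of the Bound}

Inequality \eqref{Equ:Root} allows each relay to replace a small variance by its geometric mean with the trace. This section shows that the trace-optimal weights do incur this loss at every relay, unless the floor intervenes.

Let $n=2$, $F=2\Id$, $W=\Id$, and $\Vcal=\{-d,\dots,d\}$ with $d\geq3$. The only sensors are
\[
S_d=\diag(1,0),\quad S_{-d}=\diag(0,1),\quad S_0=\sigma\Id,
\]
where $\sigma\in[0,1]$. The choice $\sigma=0$ removes the third sensor. Let $J_0=\{-1,0,1\}$ and, for $1\leq h\leq d$,
\[
J_h=\{\pi(h),h,h+1\}\cap\Vcal,\qquad J_{-h}=-J_h.
\]
Two graphs are considered. In the \emph{hub network}, $\pi(h)=0$, so two chains lead to agent $0$, which broadcasts to all agents. In the \emph{line network}, $\pi(h)=h-1$, and the graph is an undirected path. Both are strongly connected and jointly observable. All agents use trace-optimal weights with the same floor $\eps\in[0,1/3]$, so that $\kappa=3$ is admissible.

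With $T_1=\diag(1,0)$ and $T_2=\diag(0,1)$, the set $\Vcal$ is $2d$-covered in both networks. In the hub network it is $d$-covered, since the walks may start at the agents $\pm(d-1)$.

A \emph{steady state} is a family of posterior covariances $P_h\succ\zerobf$, $h\in\Vcal$, that is reproduced by one step of \eqref{Equ:Fuse}--\eqref{Equ:Predict}.

\begin{lemma}\label{Lemma:Steady}
Both networks have a steady state, and every steady state is diagonal.
\end{lemma}
\begin{proof}
Let $o_h$ be the off-diagonal entry of $P_h^{-1}$ at a steady state. The prior information matrix is
\[
(4P_h+\Id)^{-1}=\Id-4(4\Id+P_h^{-1})^{-1}.
\]
Its off-diagonal entry is $4o_h/\det(4\Id+P_h^{-1})$, which has modulus at most $|o_h|/4$. The $S_j$ are diagonal, so $\max_h|o_h|\leq\max_h|o_h|/4$. Hence all $o_h$ vanish.

Write $P_h^{-1}=\diag(\alpha_h,\beta_h)$ and $f(x)=x/(4+x)$. The steady state equations become
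\begin{equation}\label{Equ:Steady}
\begin{aligned}
\alpha_h&=\check\alpha_h+\sigma_h+\mathbf 1_{h\geq d-1},&\check\alpha_h&=\textstyle\sum_j\omega_{hj}f(\alpha_j),\\
\beta_h&=\check\beta_h+\sigma_h+\mathbf 1_{h\leq1-d},&\check\beta_h&=\textstyle\sum_j\omega_{hj}f(\beta_j).
\end{aligned}
\end{equation}
Here $\sigma_h=\sigma$ if $0\in J_h$, and $\sigma_h=0$ otherwise. The pair $(\check\alpha_h,\check\beta_h)$ minimizes the strictly convex function $1/\check\alpha_h+1/\check\beta_h$ over the convex hull of finitely many points that depend continuously on $(\alpha,\beta,\eps)$. The minimizer is unique, so the right-hand side of \eqref{Equ:Steady} is continuous in $(\alpha,\beta,\eps)$.

Let $\eps>0$, and let $r_h$ be the graph distance from agent $d$ to agent $h$. Consider the box
\[
(\eps/7)^{r_h}\leq\alpha_h\leq3,\qquad(\eps/7)^{r_{-h}}\leq\beta_h\leq3.
\]
On $(0,3]$ one has $x/7\leq f(x)<1$. Every $h\neq d$ has some $j\in J_h$ with $r_j=r_h-1$, and the new $\alpha_d$ is at least $1$. The same holds symmetrically for $\beta$. Hence the box is mapped into itself, and Brouwer's theorem gives a steady state.

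By Theorem~\ref{Thm:Upper}, the coordinates of these steady states are bounded away from zero uniformly in $\eps$. Any limit point as $\eps\to0$, with $\sigma$ fixed, is a steady state for $\eps=0$.
\end{proof}

\begin{theorem}\label{Thm:Lower}
Let $d\geq3$, $\eps\in[0,1/3]$, $\lambda=\Lambda(d-2,\eps)$ and $0\leq\sigma\leq e^{-\lambda}$. In both networks, every steady state satisfies
\[
\|P_0\|\geq e^{\lambda}/16.
\]
If $\sigma=e^{-\lambda}$ and the algorithm is started at a steady state, then the true mean squared error of agent $0$ is at least $e^\lambda/256$ at every time.
\end{theorem}
\begin{proof}
We use \eqref{Equ:Steady}, and the facts that $f$ is increasing with $f(x)\leq x/4$. Note that $\alpha_h,\beta_h\leq3$ for all $h$, and $\alpha_0,\beta_0\leq2$. Exchanging the two coordinates and replacing $h$ by $-h$ is a symmetry. We may thus assume that $\gamma\triangleq\beta_0\leq\alpha_0$, so that $\|P_0\|=1/\gamma$. It must be shown that $\gamma\leq16e^{-\lambda}$. This is clear if $\gamma\leq16\sigma$, so assume that $\gamma>16\sigma$.

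\textbf{Step 1} (the second coordinate).
Let $b=\max_{h\geq1}\beta_h$. Then $b\leq\max\{b,\gamma\}/4+\gamma/16$, which forces $b\leq\gamma/2$. The same argument on the other side gives $\alpha_{-1}\leq\alpha_0/2$.

In the line network, $\sigma_h=0$ for $h\geq2$, so $\beta_h\leq\max_{j\in J_h}\beta_j/4$ for those $h$. Descending induction from $h=d$ gives $\beta_h\leq\beta_{h-1}/4$ for $h\geq2$. In both networks, therefore, for $1\leq h\leq d-2$,
\begin{equation}\label{Equ:Beta}
\beta_{\pi(h)}\leq\gamma,\qquad\max\{\beta_h,\beta_{h+1}\}\leq\beta_{\pi(h)}/2.
\end{equation}

\textbf{Step 2} (the first coordinate).
We show by induction that $\alpha_{h+1}\geq3\alpha_h$ for $0\leq h\leq d-2$. At stage $h$ it is known that $\alpha_h\geq\gamma>16\sigma$, and that $\alpha_j\leq\alpha_h$ for all $j\in J_h\setminus\{h+1\}$. Hence
\begin{equation}\label{Equ:Alpha}
\tfrac{15}{16}\alpha_h\leq\check\alpha_h\leq\tfrac14\alpha_h+\tfrac14\omega_{h,h+1}\alpha_{h+1}.
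\end{equation}
This gives $\omega_{h,h+1}\alpha_{h+1}\geq\frac{11}{4}\alpha_h$. It also gives $\max_{j\in J_h}\alpha_j\geq4\check\alpha_h>3\alpha_h$, and this maximum can only be attained at $j=h+1$.

\textbf{Step 3} (the loss at a relay).
Fix $1\leq h\leq d-2$. If $\omega_{h,h+1}=\eps$, then \eqref{Equ:Alpha} and $11/4>e$ show that $\eps>0$ and
\begin{equation}\label{Equ:FloorCase}
\alpha_{h+1}\geq e^{\ell}\alpha_h.
\end{equation}
Otherwise, a small amount of weight can be moved from $h+1$ to $\pi(h)$. This cannot decrease the trace, so
\[
\frac{f(\alpha_{h+1})-f(\alpha_{\pi(h)})}{\check\alpha_h^2}\geq\frac{f(\beta_{\pi(h)})-f(\beta_{h+1})}{\check\beta_h^2}.
\]
For $x\leq2$ one has $f(x/2)\leq\frac35f(x)$. By \eqref{Equ:Beta}, the numerator on the right is thus at least $\frac25f(\beta_{\pi(h)})$, while $\check\beta_h\leq f(\beta_{\pi(h)})\leq\gamma/4$. The right-hand side is therefore at least $8/(5\gamma)$. With \eqref{Equ:Alpha}, this yields
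\begin{equation}\label{Equ:RootCase}
\alpha_{h+1}\geq4\Big(\frac{15}{16}\Big)^2\frac{8}{5}\cdot\frac{\alpha_h^2}{\gamma}\geq e\,\frac{\alpha_h^2}{\gamma}.
\end{equation}

\textbf{Step 4} (accumulation).
Put $g_h=\log(\alpha_h/\gamma)$. Step 2 gives $g_1\geq1=\Lambda(0,\eps)$. By \eqref{Equ:FloorCase} and \eqref{Equ:RootCase},
\[
g_{h+1}\geq g_h+\min\{g_h+1,\ell\},\quad1\leq h\leq d-2.
\]
Either $\Lambda(h-1,\eps)=2^h-1$ or $\Lambda(h-1,\eps)\geq\ell$. In both cases $\Lambda(h-1,\eps)+1\geq\min\{2^h,\ell\}$. Induction now gives $g_{h+1}\geq\Lambda(h,\eps)$. Hence $\gamma e^\lambda\leq\alpha_{d-1}\leq3$, which proves the first claim.

\textbf{Step 5} (the true error).
Start from $P_{h,1|0}=4P_h+\Id$, so that the covariances remain at the steady state. This initialization is consistent if, for example, $x_1\sim\mathcal N(0,\Id)$ and $\hat x_{h,1|0}=0$. By \eqref{Equ:Estimate}, the error of agent $0$ is a linear function of the prior errors plus the independent term $P_0H_0^\top R_0^{-1}v_{0,k}$. That term has covariance $\sigma P_0^2$. For $\sigma=e^{-\lambda}$, its trace is at least $\sigma/\gamma^2\geq e^\lambda/256$.
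\end{proof}

By \eqref{Equ:Triple}, $\lambda\geq\Lambda(d,\eps)/9$. Every steady state of the hub network in Theorem~\ref{Thm:Lower} therefore satisfies
\[
\tfrac19\Lambda(d,\eps)-\log16\leq\log\|P_0\|\leq C\Lambda(d,\eps),
\]
with an absolute constant $C$. Thus the exponent in Theorem~\ref{Thm:Upper} can be improved by at most a constant factor. The line network shows that the effect needs neither directed links nor large degrees. With $N$ agents and no floor, it has $\lambda=2^{(N-3)/2}-1$.

\begin{remark}
Theorem~\ref{Thm:Lower} concerns steady states, and hence also the limiting covariance of any convergent run. This suffices for tightness, since Theorem~\ref{Thm:Upper} covers all initial covariances. We do not prove that every run converges.
\end{remark}

\section{Time-Varying Models}

Now let all coefficients vary with time, with $\|F_k\|$, $\|W_k\|$ and $\|S_{j,k}\|$ at most some $M\geq1$. Let $\Phi(t,s)=F_{t-1}\cdots F_s$ and $\Phi(s,s)=\Id$. The measurements that can reach agent $i$ during $[s,k]$ have the Gramian
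\[
\mathcal G_i(s,k)\triangleq\sum_{t=s}^{k}\sum_{j\in\Ical_i(t,k)}\Phi(t,s)^\top\bar S_{j,t}\Phi(t,s).
\]
The following definition adapts the uniform detectability of Anderson and Moore \cite{AM81}. It imposes no separate connectivity requirement.

\begin{definition}[Detectable network]
The network is \emph{detectable} if there are an integer $L\geq1$ and $\mu>0$ such that, for all $i$, $s$ and unit vectors $x$,
\[
\|\Phi(s+L,s)x\|\geq\tfrac12\ \Longrightarrow\ x^\top\mathcal G_i(s,s+L)x\geq\mu.
\]
\end{definition}

\begin{theorem}\label{Thm:TV}
(a) Suppose that the network is detectable. There exists $p^*$, depending only on $n$, $N$, $M$, $L$ and $\mu$, with the following property. For trace-optimal weights with any floors, zero included, and any initial covariances, $\|\Pih\|\leq p^*$ for all $i$ and all sufficiently large $k$.

(b) Suppose that $W_k\succeq q_0\Id$ for some $q_0>0$ and all $k$. If $\sup_{i,k}\|\Pih\|<\infty$ for some sequence of convex weights, then the network is detectable.
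\end{theorem}
\begin{proof}
(a) Let $E=(nN+1)(N^2+1)$, and fix an integer $r>E$ with $M^{2LE}4^{E-r}<1/2$. Write $m_k=\max_i\|\Pih\|$. It suffices to find $p^*$ such that, in every run and for all $s$,
\begin{equation}\label{Equ:Halving}
p\geq p^*,\ m_s\leq p\ \Longrightarrow\ m_{s+rL}\leq p/2.
\end{equation}
Indeed, this gives $m_{s+rL}\leq\max\{m_s,p^*\}/2$ for all $s$.

\textbf{Step 1} (a limiting system).
Suppose that no such $p^*$ exists. Then \eqref{Equ:Halving} fails along a sequence of models, runs and windows, all with the same $n,N,M,L,\mu$, in which $p\to\infty$. Shift each window to $[0,rL]$ and divide its covariances by $p$. By Lemma~\ref{Lemma:CI}(a), $m_{k+1}\leq M^2m_k+M$, so the scaled covariances are bounded.

Pass to a subsequence on which the graphs of the window are the same, and on which $F_t$, $\bar S_{i,t}$ and the weights converge. Keep their names for the limits. We may also assume that $P_{i,t|t}/p\to X_{i,t}$ for $0\leq t\leq rL$, and $\Pc_{i,t}/p\to\check X_{i,t}$ for $1\leq t\leq rL$. With $\xi_t=\max_i\|X_{i,t}\|$, we have $\xi_0\leq1$ and $\xi_{rL}\geq1/2$.

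Since $W_t/p\to\zerobf$, Lemma~\ref{Lemma:CI}(a) and (c) give, for $t\geq1$,
\begin{align}
X_{i,t}&\preceq\check X_{i,t}\preceq\textstyle\sum_j\omega_{ij}^{(t)}F_{t-1}X_{j,t-1}F_{t-1}^\top,\label{Equ:LimConvex}\\
\check X_{i,t}^2&\preceq N(\Tr\check X_{i,t})F_{t-1}X_{j,t-1}F_{t-1}^\top,\ \ \forall j\in J_{i,t}.\nonumber
\end{align}
Also, $P_{i,t|t}\bar S_{i,t}P_{i,t|t}\preceq P_{i,t|t}$. Dividing by $p^2$ gives $\bar S_{i,t}X_{i,t}=\zerobf$ for $t\geq0$. Thus $\Ucal_{i,t}\triangleq\ran X_{i,t}$ satisfies
\begin{equation}\label{Equ:Ranges}
\Ucal_{i,t}\subseteq\ker\bar S_{i,t},\quad\Ucal_{i,t}\subseteq F_{t-1}\Ucal_{j,t-1},\ \forall j\in J_{i,t}.
\end{equation}

\textbf{Step 2} (few exceptional times).
Taking $j=i$ in \eqref{Equ:Ranges} shows that $\dim\Ucal_{i,t}$ is nonincreasing in $t$. Call $t$ a \emph{drop} if one of these dimensions decreases from $t-1$ to $t$. There are at most $nN$ drops. If $t$ is not a drop, then $\Ucal_{i,t}=F_{t-1}\Ucal_{i,t-1}$ for all $i$. In that case the relation
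\[
\Gamma_t\triangleq\{(i,j):\Ucal_{i,t}\subseteq\Ucal_{j,t}\}
\]
contains $\Gamma_{t-1}$. By \eqref{Equ:Ranges}, it also contains every $(i,j)$ with $j\in J_{i,t}$. Call $t$ \emph{exceptional} if it is a drop or $\Gamma_t\neq\Gamma_{t-1}$. On an interval without drops, $\Gamma_t$ changes at most $N^2$ times. Hence there are at most $E$ exceptional times.

\textbf{Step 3} (contraction on the other blocks).
Split $(0,rL]$ into $r$ blocks $(u,u+L]$, and consider a block with no exceptional time. On $[u,u+L]$ the relation $\Gamma_t$ is constant, reflexive and transitive. It therefore contains $(i,j)$ whenever $j\in\Ical_i(t,u+L)$ with $u\leq t\leq u+L$. For such $j$ and $t$, and every $x\in\Ucal_{i,u}$,
\[
\Phi(t,u)x\in\Ucal_{i,t}\subseteq\Ucal_{j,t}\subseteq\ker\bar S_{j,t}.
\]
So $x^\top\mathcal G_i(u,u+L)x=0$. This forces $\|\Phi(u+L,u)x\|\leq\|x\|/2$. Otherwise the strict reverse inequality would hold far along the subsequence, and detectability would give $x^\top\mathcal G_i(u,u+L)x\geq\mu\|x\|^2>0$ in the limit.

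Write $\Phi=\Phi(u+L,u)$. For every $j$,
\[
\|\Phi X_{j,u}\Phi^\top\|=\|\Phi X_{j,u}^{1/2}\|^2\leq\xi_u/4.
\]
By \eqref{Equ:LimConvex}, each $X_{i,u+L}$ is dominated by a convex combination of the matrices $\Phi X_{j,u}\Phi^\top$. Hence $\xi_{u+L}\leq\xi_u/4$.

On the remaining blocks, of which there are at most $E$, \eqref{Equ:LimConvex} gives $\xi_{u+L}\leq M^{2L}\xi_u$. Thus $\xi_{rL}\leq M^{2LE}4^{E-r}<1/2$, a contradiction.

(b) Let $\|\Pih\|\leq\bar p$ for all $i$ and $k$, and put $\rho=M^2\bar p/(M^2\bar p+q_0)<1$. Then $F_k\Pih F_k^\top\preceq\rho P_{i,k+1|k}$, which is equivalent to
\[
F_k^\top P_{i,k+1|k}^{-1}F_k\preceq\rho\Pih^{-1}.
\]
Also, $\Pih^{-1}\preceq(q_0^{-1}+NM)\Id$ for $k\geq2$. So there is $c$ with $\Pih^{-1}\preceq c\Id$ for all $i$ and $k$.

Fix $s$ and a unit vector $x$. Put $\phi_t=\Phi(t,s)x$ and $y_{i,t}=\phi_t^\top P_{i,t|t}^{-1}\phi_t$. For $t>s$, \eqref{Equ:Fuse} and \eqref{Equ:Update} give
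\[
y_{i,t}\leq\phi_t^\top\bar S_{i,t}\phi_t+\rho\sum_j\omega_{ij}^{(t)}y_{j,t-1}.
\]
Unroll this inequality from time $s+L$ to time $s$. The coefficient of $\phi_t^\top\bar S_{j,t}\phi_t$ is at most one, and vanishes unless $j\in\Ical_i(t,s+L)$. Consequently,
\[
\|\phi_{s+L}\|^2/\bar p\leq y_{i,s+L}\leq x^\top\mathcal G_i(s,s+L)x+\rho^Lc.
\]
Choose $L$ with $\rho^Lc\leq1/(8\bar p)$. Then the network is detectable with $\mu=1/(8\bar p)$.
\end{proof}

\section{Comparisons with Existing Results}

\subsection{Conditions for Boundedness}
Corollary~\ref{Cor:Source} contains \cite[Theorem 2]{WR15} and removes its positive floor, nonsingularity and observability requirements, the last being replaced by detectability. Theorem~\ref{Thm:TV} needs neither the floor and uniform invertibility of \cite{HCSY25}, nor the fixed strongly connected graph and invertible windows of \cite{HXF18}. Its condition is also necessary under uniformly positive definite process noise.

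Theorem~\ref{Thm:TV} concerns all agents together, and its constant is not explicit. For time-varying $F_k$, it does not replace the agent-wise statement of \cite{HCSY25}, which allows other agents to diverge.

\subsection{Trace-Optimal and Uniform Weights}
Consider either network of Theorem~\ref{Thm:Lower} with the weights $1/|J_h|$. Agent $d-1$ has variance at most $1$ in the first coordinate. By Lemma~\ref{Lemma:CI}(a), each step toward agent $0$ turns a bound $u$ on this variance into $12u+3$. The second coordinate is symmetric, so
\[
\Tr P_{0,k|k}\leq\tfrac{28}{11}\cdot12^{d-1},\quad\forall k\geq d.
\]
For $d=10$, that is, $21$ agents, this is less than $1.4\times10^{10}$. With trace-optimal weights and no floor, the same network has $\lambda=511$. For $\sigma=e^{-511}$, the true mean squared error of agent $0$ then exceeds $10^{219}$ at every steady state.

The floor is therefore unnecessary for boundedness but matters for confidence. Since $\Lambda(d,\eps)\leq(d+1)\ell$, a fixed positive floor keeps the exponent linear in $d$. A floor with $\ell\geq2^d$ has the same worst-case order as no floor.

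\section{Conclusions}
The DHIF algorithm with trace-optimal weights has been analyzed for every floor $\eps\geq0$. For time-invariant dynamics and a set of agents $d$-covered by detectable sensors, the eventual covariances are at most $\exp(C\Lambda(d,\eps))$. Steady states of explicit networks attain this exponent up to a constant factor when $d\geq3$ and $\eps\leq1/3$. For time-varying models with bounded coefficients and uniformly positive definite process noise, all agents are bounded exactly when the network is detectable. Whether the covariances converge from every initial condition in the time-invariant case is left open.

\end{document}
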